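# Exact Ranking Refinement and Its Application to Rank Aggregation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ranking refinement, introduced by Jin, Valizadegan and Li, seeks a ranking with small error against two sources, a base ranker and user feedback. Their algorithms minimize exponential surrogates of the two errors. We ask whether the errors themselves can be minimized when the feedback is a single ranked list, so that neither source contains a contradiction. For a weighted sum of the errors we prove a dichotomy: at each fixed setting of the parameters, either one source can always be ignored or the problem is NP-hard. Minimizing the product of the errors is also NP-hard. In particular, weighted Kemeny aggregation is NP-hard for **two** rankings when one of them is incomplete. This implies the recent NP-hardness theorem for three complete rankings. It is also NP-hard to optimize a linear function of the positions within a budget of adjacent swaps.

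**Categories and Subject Descriptors:** H.3.3 [Information Systems]: Information Search and Retrieval; F.2.2 [Theory of Computation]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory.

**Keywords:** Learning to Rank, Rank Aggregation, Kendall Distance, NP-Hardness.

## 1. INTRODUCTION

Ranking methods are usually judged by the pairs they misorder, but trained on a smooth substitute for that count. The ranking refinement framework of [1] follows this practice. It defines one error against the scores of a base ranker and another against user feedback, relaxes both, and minimizes their weighted sum or their product.

For arbitrary feedback pairs, some relaxation is clearly needed, because the feedback alone can encode a feedback arc set problem. That argument says nothing about the cost of *combining* the sources. We therefore let the feedback be one ranked list, allow every ranking as an output, and keep the original errors. We call this problem **Exact Ranking Refinement**. It covers the following two situations.

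**Partial feedback** A user orders some of the retrieved documents. The system must merge this list with its own ranking of all the documents.

**Full feedback** An editor orders all the items, and a model scores them. The system may overrule the editor where the score differences justify it.

Each source alone is optimized by sorting. Two complete rankings are also trivial to aggregate, since the one with the larger weight is optimal. One might thus expect a polynomial algorithm. We show that there is none unless P = NP, except at parameter values where the answer is always one of the inputs. Table 1 gives the classification. Here $\lambda$ is the confidence in the base ranker and $\rho$ is its weight relative to the feedback.

| | List on a subset | Full list |
|---|---|---|
| $0<\lambda<\infty$ | NP-hard for every $\rho>0$ | List optimal if $\rho\le1$; NP-hard if $\rho>1$ |
| $\lambda=\infty$, distinct scores | NP-hard if $0<\rho<1$; base ranking optimal if $\rho\ge1$ | One of the inputs is optimal |

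**Table 1: Complexity of minimizing the weighted sum of the two errors**

## 2. RELATED WORK

The algorithms in [1] build on RankBoost [2], and their guarantees concern the surrogate losses. Known hardness results for the pairwise error use more sources or a more complicated source. Cohen et al. [3] allow an unbounded number of orderings. Dwork et al. [4] proved that Kemeny aggregation is NP-hard for four complete rankings and asked about three. Peters [5] and Madarasi [6] settled that question in 2026, using three different orders. Brandenburg et al. [7] showed that it is NP-hard to find the linear extension of a general partial order closest to a given ranking. For a single list, their problem is an easy merge of two sequences. To our knowledge, the case of one base ranker and one list has not been studied. The weighted sum has a polynomial-time approximation scheme for every fixed weight [8], so the remaining question is exact optimization.

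Our reductions share a device with [5, 6, 9]: heavy blocks of copies represent vertices, and a light item for each edge chooses between two locations. In [5, 6], the three rankings supply the two locations and a midpoint that balances them. We have only one list to specify both locations. We achieve this by arranging a planar graph in rows, as in queue layouts [10], and using the base ranker to hold the rows apart. The counting argument that keeps them apart in Appendix C is in the spirit of the Diaconis–Graham inequality [11].

## 3. EXACT RANKING REFINEMENT

### 3.1 Problem Definition

There are $n$ items with base scores $g_1,\dots,g_n$. The feedback is a set $\mathcal O$ of pairs $(i,j)$, each asking that $i$ precede $j$. We call $\mathcal O$ a *list* if it consists of all pairs of a linear order on some of the items. These items are *judged*. The list is *full* if every item is judged.

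Following [1], let
$$W_{i,j}=\frac{e^{\lambda g_i}}{e^{\lambda g_i}+e^{\lambda g_j}},\qquad T_{i,j}=\begin{cases}1-\eta/2&(i,j)\in\mathcal O\\ \eta/2&\text{otherwise,}\end{cases}$$
where $0\le\eta<1$ and $\lambda=\infty$ denotes the limit. With $I$ the indicator function, the errors of a score vector $F$ are
$$err_w=\sum_{i,j=1}^nW_{i,j}I(F_j\ge F_i),\qquad err_t=\sum_{i,j=1}^nT_{i,j}I(F_j\ge F_i).$$

Breaking ties in $F$ increases neither error, so we optimize over rankings $\pi$. If $\pi$ reverses $V(\pi)$ pairs of $\mathcal O$, then
$$err_t=\eta\, n(n+1)/4+(1-\eta)V(\pi).\tag{1}$$
Minimizing $\gamma\,err_w+err_t$ is therefore the same as minimizing
$$C(\pi)=\rho\,err_w(\pi)+V(\pi),\qquad \rho=\gamma/(1-\eta).$$
This is a sum over pairs. Ranking $i$ after $j$, instead of before it, changes the term of that pair by
$$\psi(g_i-g_j)+\sigma_{i,j},\qquad \psi(x)=\rho\tanh(\lambda x/2).\tag{2}$$
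Here $\sigma_{i,j}$ is $1$ if $(i,j)\in\mathcal O$, $-1$ if $(j,i)\in\mathcal O$, and $0$ otherwise.

We will use the following exchange property.

**LEMMA 1.** *Sorting a set of items by decreasing base score, within the places they occupy, does not increase $err_w$. Ties may be sorted arbitrarily.*

Indeed, suppose that $g_i\ge g_j$ and $j$ is ranked before $i$. Exchanging them replaces $W_{i,j}$ by $W_{j,i}$. For each item $k$ between them, it replaces $W_{k,j}+W_{i,k}$ by $W_{k,i}+W_{j,k}$. Neither replacement is an increase.

### 3.2 Encoding Rankings as Placements

Lemma 1 lets us use many items as a *ruler* whose order is fixed. Every other item then has a position along the ruler. This leads to the following problem.

A *placement instance* consists of points in a linear order $\prec$. Each point $p$ has a positive integer weight $m_p$ and a continuous piecewise linear function $f_p$ on an interval $[0,Z]$. The goal is to choose positions $x_p\in[0,Z]$ that minimize
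$$P(x)=\sum_p m_pf_p(x_p)+\sum_{p\prec p'}m_pm_{p'}I(x_p>x_{p'}).\tag{3}$$
A pair counted in the second sum is an *inversion*. We need two forms of the problem.

- **Slope form.** Integer breakpoints $0=z_0<\dots<z_J=Z$ divide the interval into segments. Each point has a rational parameter $\theta_p$. The function $f_p$ has $f_p(0)=0$ and slope $2j-\theta_p$ on the $j$th segment.
- **Distance form.** Each point has an integer *home* $b_p$, and $f_p(x)=|x-b_p|$. The breakpoints are the homes, which include $0$ and $Z$.

**LEMMA 2.** *Some optimal placement uses only breakpoints. The minimum is unchanged if each $p$ is replaced by $m_p$ copies of weight one, consecutive in $\prec$.*

For the first claim, shift together all points at a position that is not a breakpoint. The cost is affine in the shift until they meet a breakpoint or other points, and meeting creates no inversion. Shift in a direction that does not increase the cost, and repeat. For the second claim, move all copies of $p$ to the copy whose cost against everything else, including $f_p$, is least. Do this for each $p$ in turn.

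The next lemma is the core of the paper. We write $\alpha$ for the independence number, which is NP-hard to compute on planar graphs [12].

**LEMMA 3.** *For each of the two forms, one can compute from a planar graph $\Gamma_0$, in polynomial time, a placement instance, a rational $B$ and an integer $d\ge100$ such that*
$$\bigl|\min P-\bigl(B-d\,\alpha(\Gamma_0)\bigr)\bigr|\le d/10.$$
*The length $Z$, the weights, and the numerators and denominators of the $\theta_p$ are polynomially bounded.*

Appendix A prepares the graph. Appendices B and C treat the two forms.

### 3.3 Combination of the Two Errors

In the following theorems, $\rho$, $\eta$ and finite $\lambda$ are fixed rationals.

#### 3.3.1 Weighted Sum

A base ranker with finite confidence can simulate the slope form.

**THEOREM 1.** *Let $0<\lambda<\infty$. Minimizing $C$ for list feedback is NP-hard for every $\rho>0$. For full lists, it is NP-hard if $\rho>1$, and the list itself is optimal if $\rho\le1$.*

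With infinite confidence, only the order of the scores matters. This still suffices to simulate the distance form.

**THEOREM 2.** *Let $\lambda=\infty$ and let the scores be distinct. Minimizing $C$ for list feedback is NP-hard if $0<\rho<1$, and the base ranking is optimal if $\rho\ge1$. A full list is optimal if $\rho\le1$.*

The easy cases follow from (2), since the stated ranking minimizes every pair's term separately. The hardness claims are proved in Appendices D and E.

**Remark:** The count $V$ takes at most $\binom n2+1$ values. In the hard cases it is therefore also NP-hard, under Turing reductions, to minimize $err_w$ subject to a bound on $err_t$, or to compute the Pareto frontier of the two errors.

#### 3.3.2 Product

The preferred method of [1] multiplies the two objectives, which removes the parameter $\gamma$. Its unrelaxed version is also hard.

**THEOREM 3.** *Let $0<\lambda<\infty$ and $0<\eta<1$. Minimizing $err_w\times err_t$ is NP-hard, even for full lists.*

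The proof is in Appendix F. The condition $\eta>0$ is necessary, because the list has product zero when $\eta=0$.

### 3.4 Exact Algorithm for Graded Feedback

Suppose instead that each judged item has one of $L$ grades, and $\mathcal O$ puts higher grades first. The datasets in [1] have $L\le5$. For fixed $L$, the standard dynamic program for merging sequences applies.

By Lemma 1, we may sort each grade, and the class of unjudged items, by base score. This does not change $V$. A prefix of the ranking is then described by $L+1$ counts. Appending item $i$ adds $\sum_jW_{j,i}$ to $err_w$ and $|\{j:(j,i)\in\mathcal O\}|$ to $V$, where $j$ ranges over the items not yet placed. Store the least $err_w$ for each vector of counts and each value of $V$. This gives the whole Pareto frontier, and hence both optima, in $n^{L+O(1)}$ arithmetic operations. The hardness results thus depend on feedback with an unbounded number of levels.

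## 4. APPLICATIONS

### 4.1 Results for Rank Aggregation

The Kendall distance from a ranking to a possibly incomplete list counts the pairs of that list which the ranking reverses. For $\lambda=\infty$ and distinct scores, $err_w$ equals $n/2$ plus the Kendall distance to the base ranking. Theorem 2 therefore gives the following.

**COROLLARY 1.** *Consider Kemeny aggregation of one complete and one incomplete ranking, with fixed positive rational weights. It is NP-hard if the incomplete ranking has the larger weight. Otherwise the complete ranking is optimal.*

To recover hardness for three complete rankings, take weights $1$ and $2$. Replace the list $\sigma$ by the two complete rankings $(\sigma,U)$ and $(U^{\rm rev},\sigma)$, where $U$ is any order of the unjudged items. They agree on the judged pairs and disagree on all others, so their distances to $\pi$ sum to $2V(\pi)$ plus a constant. Three-voter Kemeny aggregation is thus hard even when two voters coincide on a subset and cancel everywhere else. The results of [5, 6] hold under a different restriction, that no pair is unanimous, which we do not recover.

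### 4.2 Results for Reranking with a Swap Budget

Given a full list and values $h_i$, define
$$C_{\rm lin}(\pi)=\sum_{(i,j)\in\mathcal O\text{ reversed by }\pi}(1+h_i-h_j).\tag{4}$$
Up to a constant, this is $V(\pi)+\sum_ih_i\,\mathrm{pos}_\pi(i)$. Appendix D also proves the following.

**COROLLARY 2.** *It is NP-hard to minimize $C_{\rm lin}$ within additive error $1$, even if $|h_i|\le2$ and the $h_i$ have a polynomially bounded common denominator.*

Now consider minimizing $\sum_ih_i\,\mathrm{pos}_\pi(i)$ over the rankings within $k$ adjacent swaps of a given list. Solving this for every $k$ minimizes $C_{\rm lin}$, so it is strongly NP-hard under Turing reductions. After shifting the values to be positive, it is the problem of reducing the weighted completion time of unit jobs with $k$ adjacent swaps. In contrast, the version with $k$ disjoint swaps of arbitrary jobs is solvable in polynomial time [13].

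## 5. CONCLUSION

A base ranker and one consistent feedback list are enough to make ranking refinement NP-hard. For the weighted sum, the only exceptions are the parameter values at which one source always prevails. This gives a reason for the relaxation in [1] that depends neither on contradictory feedback nor on a restricted class of ranking functions. The results concern exact optimization in the worst case, and we have not tried to reduce the large polynomial size of the instances.

## 6. REFERENCES

[1] R. Jin, H. Valizadegan, and H. Li. Ranking refinement and its application to information retrieval. In *WWW*, 2008.

[2] Y. Freund, R. Iyer, R. Schapire, and Y. Singer. An efficient boosting algorithm for combining preferences. *JMLR*, 4, 2003.

[3] W. Cohen, R. Schapire, and Y. Singer. Learning to order things. *JAIR*, 10, 1999.

[4] C. Dwork, R. Kumar, M. Naor, and D. Sivakumar. Rank aggregation methods for the Web. In *WWW*, 2001.

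[5] D. Peters. Kemeny rank aggregation is NP-hard for three voters. arXiv:2607.25540, 2026.

[6] P. Madarasi. The complexity of Kemeny aggregation with three rankings. arXiv:2607.28588, 2026.

[7] F. Brandenburg, A. Gleißner, and A. Hofmeier. Comparing and aggregating partial orders with Kendall tau distances. Report MIP-1102, University of Passau, 2011.

[8] C. Kenyon-Mathieu and W. Schudy. How to rank with few errors. In *STOC*, 2007.

[9] V. Conitzer. Computing Slater rankings using similarities among candidates. In *AAAI*, 2006.

[10] L. Heath and A. Rosenberg. Laying out graphs using queues. *SIAM J. Comput.*, 21, 1992.

[11] P. Diaconis and R. Graham. Spearman's footrule as a measure of disarray. *J. Royal Statist. Soc. B*, 39, 1977.

[12] M. Garey, D. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.*, 1, 1976.

[13] M. Bold and M. Goerigk. Recoverable robust single machine scheduling with polyhedral uncertainty. arXiv:2011.06284, 2020.

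[14] H. de Fraysseix, J. Pach, and R. Pollack. How to draw a planar graph on a grid. *Combinatorica*, 10, 1990.

[15] S. Poljak. A note on stable sets and colorings of graphs. *Comment. Math. Univ. Carolinae*, 15, 1974.

## APPENDIX

## A. PROOF OF LEMMA 3: THE GRAPH

**Rows.** Compute a straight-line planar drawing of $\Gamma_0$ on a polynomial grid [14], and shear it so that the vertices have distinct heights. Draw a horizontal line through each vertex, and another between each two consecutive such lines. The interior of every edge crosses an odd number of lines. Subdivide the edge at these crossings.

On each original edge, replace one subdivision vertex by two adjacent vertices, consecutive on their line. The left one keeps the edge from the line above, and the right one keeps the edge to the line below. Call the result $\Gamma$. Subdividing an edge twice raises $\alpha$ by one [15], so $\alpha(\Gamma)-\alpha(\Gamma_0)$ is half the number of new vertices.

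Let $\Gamma$ have $N$ vertices, and hence at most $3N$ edges. By adding isolated vertices to $\Gamma_0$, we may assume that $N$ is large. Number the nonempty lines $1,\dots,K$ from the top and call them *rows*. Write each edge as $(u,v)$, with *tail* $u$ and *head* $v$. There are two kinds.

- A *long* edge goes from row $k$ to row $k+1$. The long edges between two rows do not cross, so they have a left-to-right order consistent with both rows.
- A *short* edge goes from a vertex to its right neighbor in the same row. Short edges are vertex-disjoint.

By construction, a short edge and a long edge never have the same tail, and never have the same head.

**The list.** For each row, list its vertices from left to right. Insert just before each vertex the edges with that tail, and just after it the long edges with that head, keeping long edges in left-to-right order. Lists of consecutive rows order their common elements in the same way, and other pairs of lists are disjoint. We can therefore merge the lists one at a time into a single order $\prec$ on all vertices and edges.

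**The objective.** Suppose each edge has positive integers $\kappa_e,\kappa'_e$. For $t\in[0,1]^N$ and $e=(u,v)$, put
$$\Phi_e(t)=\begin{cases}\min\{\kappa_e(1-t_u),\ \kappa'_e\,t_v\}&e\text{ long}\\ \min\{\kappa_e(1-t_u),\ \kappa'_e(1-t_v)\}&e\text{ short,}\end{cases}$$
and let $\Phi(t)=\sum_va_vt_v+\sum_e\Phi_e(t)$. We choose integers $a_v$ with $|a_v|\le1+\sum_e\kappa_e$ such that
$$\min_{[0,1]^N}\Phi=\min_{\{0,1\}^N}\Phi=c-\alpha(\Gamma)\tag{5}$$
for a known integer $c$.

The first equality holds because $\Phi$ is concave. For the second, put $y_v=t_v$ in odd rows and $y_v=1-t_v$ in even rows. On $\{0,1\}^N$, each $\Phi_e$ equals $\mu_ey_uy_v$ or $\mu_e(1-y_u)(1-y_v)$, where $\mu_e=\min\{\kappa_e,\kappa'_e\}\ge1$. Choose the $a_v$ so that
$$\Phi=c+\sum_{e=(u,v)}\mu_ey_uy_v-\sum_vy_v.$$
If $y_u=y_v=1$ on an edge, setting $y_u=0$ does not increase this expression. This proves (5).

Below, a *constant* is a number that is independent of $t$ and computable in polynomial time. For each form, we take $d=N^3$ and show that
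$$\min P=\text{constant}+d\min\Phi+O(N^2).\tag{6}$$
Together with (5), this proves Lemma 3.

## B. PROOF OF LEMMA 3: SLOPE FORM

**Construction.** Let $q=N^5$, $Q=N^8$ and $G=N^{13}$. Lay out the rows one after another, giving each vertex a segment of length $d$, in left-to-right order. Insert a segment of length $q$ between the ends of each short edge, and a *gap* segment of length $G$ between consecutive rows. There are at most $2N$ segments. Let $j(v)$ be the index of the segment of $v$, and let $X_k$ be the closed interval occupied by row $k$.

The points are the vertices and edges of $\Gamma$, ordered by $\prec$.

- A vertex $v$ has weight $m_v=3q+d$ if it is the tail of a short edge, and $m_v=Q$ otherwise. Set $\theta_v=2j(v)-a_v/m_v$.
- A short edge $e=(u,v)$ has weight $1$ and $\theta_e=2j(v)+1$. Set $\kappa_e=5$ and $\kappa'_e=1$.
- A long edge $e=(u,v)$ across the gap of index $j$ has weight $1$ and $\theta_e=2j+\delta_e$, where $\delta_e=O(NQ/G)$ is chosen below. Set $\kappa_e=2(j-j(u))$ and $\kappa'_e=2(j(v)-j)$.

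The $a_v$ are those of Appendix A, so $a_v=O(N^2)$. The total weight is $O(NQ)=o(G)$. By Lemma 2 we consider only placements on breakpoints, all of which lie in $\bigcup X_k$.

**Vertices.** Take an optimal placement. Outside the segment of $v$, the function $f_v$ grows at rate at least $1$ away from that segment. If $v$ lay outside the interval of its row, moving it to its segment would save at least $m_vG$ and add only $m_v\,O(NQ)$ in inversions. So every vertex lies in its row's interval.

Now move each vertex to the nearest end of its own segment. No two vertices of one row are then inverted, and inversions between vertices of different rows are unchanged. A vertex that moves saves at least $m_vd$ and loses at most $3Nm_v$ against the edge points. By optimality, none moves.

Hence $x_v=z_{j(v)-1}+dt_v$ with $t\in\{0,1\}^N$. For every such $t$, the terms of $P$ without edge points sum to a constant plus $d\sum_va_vt_v$.

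**Edges.** Fix any such $t$. Let $H_e(x)$ be $f_e(x)$ plus the weight of the vertices inverted with $e$ when $e$ is at $x$. While $x$ stays in one $X_k$, the other rows contribute a constant, and $f_e$ varies by $O(N^2q)=o(Q)$.

Let $e=(u,v)$ be long, from row $k$ to row $k+1$. A position in any other row is worse than $x_u$ or $x_v$, because it adds at least $G$ to $f_e$.

On $X_k$ the function $f_e$ decreases, and at $x_u$ there is no inversion with row $k$. Positions to the right of $x_u$ pay $m_u=Q$. So $x_u$ is best in $X_k$.

On $X_{k+1}$ the function $f_e$ increases, and at $x_v$ there is no inversion with row $k+1$. Positions to the left of $x_v$ pay $m_v$, which rules them out if $m_v=Q$. Otherwise $v$ is the tail of a short edge. Its left neighbor $w$, if it has one, then has weight $Q$ and an adjoining segment. Positions to the left of $x_w$ pay $Q$. The remaining positions to the left of $x_v$ are within $2d$ of it, and save only $O(Nd)=o(q)$. So $x_v$ is best in $X_{k+1}$.

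For constants $A_e$ and $A'_e$,
$$H_e(x_u)=A_e+(\kappa_e+\delta_e)d(1-t_u),\qquad H_e(x_v)=A'_e+(\kappa'_e-\delta_e)dt_v.$$
At $\delta_e=0$, the difference $A'_e-A_e$ is an integer of size $O(NQ)$. It is affine in $\delta_e$, with an integer slope between $-Z$ and $-G$. Choose $\delta_e$ so that it vanishes. Then $\delta_e=O(NQ/G)$, so $d\delta_e=o(1)$ and
$$\min H_e=A_e+d\,\Phi_e(t)+o(1).$$

Let $e=(u,v)$ be short. The function $f_e$ decreases up to the right end of the segment of $v$ and increases afterwards. Leaving the row costs at least $G$ above its minimum. Positions to the right of $x_v$ pay an extra $m_v=Q$ and save at most $d$. Positions between $x_u$ and $x_v$ are worse than $x_v$, and those to the left of $x_u$ are worse than $x_u$.

The slopes of $f_e$ on the three segments from $u$ to $v$ are $-5,-3,-1$. Thus, for a constant $A_e$,
$$H_e(x_u)=A_e+d+3q+5d(1-t_u),\qquad H_e(x_v)=A_e+m_u+d(1-t_v).$$
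Since $m_u=3q+d$, the minimum is a constant plus $d\,\Phi_e(t)$.

The only terms left are inversions between edge points, which total $O(N^2)$ in any placement. This proves (6). □

## C. PROOF OF LEMMA 3: DISTANCE FORM

**Construction.** Take all $\kappa_e=\kappa'_e=1$, so that $a_v=O(N)$. Let
$$Q=N^5,\qquad R=4KN^9,\qquad G=2R-N^9=\Bigl(2-\frac1{4K}\Bigr)R,$$
and put $M_v=2Q+a_v$.

Row $k$ occupies a closed interval $X_k$, and consecutive intervals are separated by gaps of length $G$. In $X_k$, mark a location $c_v$ for each vertex of the row, from left to right. Consecutive marks are $Q$ apart, except that $c_v-c_u=M_u$ for a short edge $(u,v)$. The interval extends a distance $Q$ beyond its first and last marks. The points are as follows.

- Each vertex $v$ is replaced in $\prec$ by two consecutive *vertex points* $v^-\prec v^+$. Their homes are $c_v+d$ and $c_v$, and their weights are $Q$ and $Q+a_v$, respectively.
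- Each edge is a point of weight $1$. A short edge $(u,v)$ has home $c_v+2d$. A long edge has its home within $O(NQ)$ of the midpoint of the gap between its rows, as specified below.
- Each row has two *anchors* $\ell_k,r_k$ of weight $R$, with homes at the left and right ends of $X_k$.

The order is
$$\ell_1\prec\dots\prec\ell_K\prec(\text{all vertex and edge points})\prec r_1\prec\dots\prec r_K.$$
The points other than anchors have total weight $O(NQ)$.

Take an optimal placement. A small common shift of all points at one position changes no inversion. Consequently:

(∗) *If some of the points at a position carry more than half of the weight there, their homes cannot all lie strictly on one side of it.*

**Anchors.** Let $\Delta$ be the total distance of the anchors from their homes. When all are at home, the inverted anchor pairs are $(\ell_{k'},r_k)$ with $k<k'$. Call such a pair *repaired* if it is not inverted in our placement. We bound the number of repaired pairs.

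Let $\varphi:[0,Z]\to[1,K]$ equal $k$ on $X_k$ and interpolate linearly on the gaps. Put $\nu(x)=\lfloor\varphi(x)+\xi\rfloor$, with $\xi$ uniform on $[0,1)$. For an anchor $p$ of row $k$, let $s(p)=|\nu(x_p)-k|$. Then $\mathbb E\,s(p)=|\varphi(x_p)-k|$, so $\mathbb E\sum_ps(p)\le\Delta/G$.

Since $\nu$ is nondecreasing, a repaired pair satisfies $k'-k\le s(\ell_{k'})+s(r_k)$. Charge the pair to the anchor with the larger $s$, or half to each in a tie. An anchor has at most one partner for each difference $k'-k$. If its value is $s\ge1$, it receives at most $1$ for each difference up to $2s-1$, at most $1/2$ for the difference $2s$, and nothing else. If $s=0$, it receives nothing. Since $s\le K$, its charge is at most $(2-\frac1{2K})s$. Taking expectations, at most $(2-\frac1{2K})\Delta/G$ pairs are repaired.

The terms of $P$ that involve only anchors therefore exceed their value at home by at least
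$$R\Delta-R^2\Bigl(2-\frac1{2K}\Bigr)\frac\Delta G=\frac{R\Delta}{8K-1}.$$
All other terms are nonnegative, and they total $O(KR\cdot NQ)$ when every point is at home. Optimality gives $\Delta=O(K^2NQ)=o(G)$. In particular, anchors of different rows have different positions.

Suppose $\ell_k$ and $r_k$ share a position. Then $\ell_k$ is to the right of its home, or $r_k$ is to the left of its home. In the first case, sending $\ell_k$ home saves distance and creates no inversion, since all earlier anchors lie further left. The second case is symmetric. So no two anchors share a position, and by (∗) all anchors are at home.

Any other point is now inverted with exactly $K-1$ anchors if it lies in $\bigcup X_k$, and with $K$ anchors otherwise. After removing a constant, the anchors simply charge $R$ per unit weight for lying in a gap.

**Vertices.** Sending a vertex point home adds no anchor charge, and adds $O(NQ)$ per unit weight in other inversions. So each vertex point is within $O(NQ)$ of its home. This fixes the inversions between vertex points of different rows.

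Compare with the placement that puts $v^-$ and $v^+$ at $c_v$ for every $v$, leaving the edge points where they are. In it, the remaining terms that involve vertex points total $O(NQd)=o(Q^2)$. The same bound must hold in the optimum. Hence every vertex point is within $O(Nd)=o(Q)$ of its home, and $x_{v^-}\le x_{v^+}$ for all $v$.

The points of $v$ can thus share a position only with each other and with edge points. If $x_{v^-}<x_{v^+}$, then (∗) puts both at home, which contradicts this inequality. So they share a position, and by (∗) it is $x_v=c_v+dt_v$ for some $t_v\in[0,1]$.

For every $t\in[0,1]^N$, the distance cost of $v^-$ and $v^+$ is $Qd+da_vt_v$. The terms without edge points therefore sum to a constant plus $d\sum_va_vt_v$.

**Edges.** Fix any such $t$. Let $H_e(x)$ be the distance cost of $e$ at $x$, plus its anchor charge, plus the weight of the vertex points inverted with it.

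Let $e=(u,v)$ be long, from row $k$ to row $k+1$. Then $H_e(x_u)=G/2+O(NQ)<R$. Positions in gaps cost at least $R$, and positions in other rows cost at least $G>R$. So only $X_k$ and $X_{k+1}$ matter.

On $X_k$ the distance cost decreases, and at $x_u$ there is no inversion with row $k$. Positions to the left of $x_u$ are therefore worse. To the right, $H_e$ jumps up by $M_w$ just after each vertex position $x_w$, and decreases at rate $1$ in between.

Walk from $x_u$ through the successive vertex positions to the right end of $X_k$. A step along a short edge changes $H_e$ by $O(d)$. Every other step increases it by $Q+O(d)$. The first step is of the latter kind, because $u$ is not the tail of a short edge. Since $Nd=o(Q)$, the position $x_u$ is best in $X_k$. The same argument, walking left from $x_v$, shows that $x_v$ is best in $X_{k+1}$, because $v$ is not the head of a short edge.

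For constants $A_e$ and $A'_e$,
$$H_e(x_u)=A_e+d(1-t_u),\qquad H_e(x_v)=A'_e+dt_v.$$
With the home at the midpoint of the gap, $A_e-A'_e=O(NQ)$. Moving the home one unit to the right increases this difference by $2$. Choose an integer home with $|A_e-A'_e|\le1$. Then $\min H_e=A_e+d\,\Phi_e(t)+O(1)$.

Let $e=(u,v)$ be short. Positions outside its row's interval cost at least $R$, whereas $H_e(x_u)=O(NQ)$. Positions to the right of $x_v$ pay an extra $M_v$ and save at most $2d$. All other positions are no better than $x_u$ or $x_v$, as in Appendix B. Moving from $x_v$ to $x_u$ removes inversions of weight $M_u$ and adds distance $M_u+d(t_v-t_u)$. Hence
$$H_e(x_u)=A_e+d(1-t_u),\qquad H_e(x_v)=A_e+d(1-t_v)$$
for a constant $A_e$, and $\min H_e=A_e+d\,\Phi_e(t)$.

Inversions between edge points again total $O(N^2)$. This proves (6). □

## D. PROOF OF THEOREM 1 AND COROLLARY 2

PROOF. Take the slope instance of Lemma 3, with unit weights by Lemma 2. For feedback on a subset, let $\beta=0$ and $D=0$. For full feedback with $\rho>1$, let $\beta=1$ and let $D>0$ solve $\psi(D)=1$. In both cases $\psi(D)=\beta$ and $\psi'(D)>0$.

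Let $1/\epsilon$ be a large integer. Each point $p$ becomes a judged item with score $-\epsilon\theta_p/\psi'(D)$, and the feedback orders these items by $\prec$. Segment $j$ contributes $(z_j-z_{j-1})/\epsilon$ ruler items, each with score $-D-2j\epsilon/\psi'(D)$. Order the ruler by segments. If $\beta=0$, it is unjudged. If $\beta=1$, put it in this order at the top of the feedback list.

Sorting the ruler items within their places does not increase $V$, and by Lemma 1 it does not increase $err_w$. So assume they are sorted. Let $x_p$ be $\epsilon$ times the number of ruler items ranked before $p$.

Let $\Theta$ bound all $|2j-\theta_p|$. By (2), ranking $p$ after a ruler item of segment $j$, instead of before it, costs
$$\psi\Bigl(D+\frac{\epsilon(2j-\theta_p)}{\psi'(D)}\Bigr)-\beta=\epsilon(2j-\theta_p)+O(\epsilon^2\Theta^2).$$
Reversing two points costs $1+O(\epsilon\Theta)$. Let $C_0$ be the cost of ranking the points first, in list order, followed by the ruler. With $n_0$ points,
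$$C=C_0+\sum_pf_p(x_p)+\#\{\text{reversed pairs of points}\}+O\bigl(\epsilon(n_0Z\Theta^2+n_0^2\Theta)\bigr).$$

The number of reversed pairs is at least the number of inversions of $x$, with equality when points at the same position follow $\prec$. Every placement on breakpoints arises from such a ranking. A polynomially large $1/\epsilon$ therefore gives
$$\min C=C_0+\min P+o(1).$$
Rounding the scores to a sufficiently fine inverse-polynomial grid changes every cost by $o(1)$. By Lemma 3, a ranking within additive error $1$ of the optimum determines $\alpha(\Gamma_0)$.

For Corollary 2, use the same argument with $\psi(x)=x$ and $\beta=D=1$. The rearrangement inequality replaces Lemma 1, and all scores lie in $[-2,2]$. □

## E. PROOF OF THEOREM 2

PROOF. Take the distance instance of Lemma 3, and let $\omega=\rho/(1-\rho)$. Multiply $Z$, all homes and all weights by the numerator of $\rho$. This multiplies $\min P$ by the square of that numerator, and makes every home an integer multiple of $\omega$. Pass to unit weights by Lemma 2.

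The points become the judged items, listed by $\prec$. Add a ruler of $Z/\omega$ unjudged items. The base ranking puts each point $p$ after exactly $b_p/\omega$ ruler items, and orders points with equal homes by $\prec$.

By Lemma 1, assume that the ruler is ranked in base order. Let $x_p$ be $\omega$ times the number of ruler items before $p$. The pairs formed by $p$ and the ruler cost
$$\rho|x_p-b_p|/\omega=(1-\rho)|x_p-b_p|.$$
Reversing a pair $p\prec p'$ adds $1-\rho$ if $b_p>b_{p'}$, and $1+\rho$ otherwise. Hence
$$C\ge C_0+(1-\rho)P(x)$$
for a known $C_0$. Equality holds if points at the same position follow $\prec$ and no pair $p\prec p'$ with $b_p\le b_{p'}$ is inverted.

Take an optimal placement on homes. It has no such inversion, because exchanging the two positions would reduce the number of inversions without increasing the total distance. It therefore yields a ranking that attains equality. Thus $\min C=C_0+(1-\rho)\min P$, and Lemma 3 applies. □

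## F. PROOF OF THEOREM 3

PROOF. Take an instance from Corollary 2 with $n$ items, where $n$ is large. Put $S=C_{\rm lin}-V$. Both $S$ and $V$ are $O(n^2)$. Let
$$M=n^5,\qquad \tau=\frac{2(1-\eta)}{\eta M}.$$
Give item $i$ the score $2\tau h_i/\lambda$. Append $M$ dummy items to the list, the $k$th with score $-kM/\lambda$.

The two sources agree on every pair that contains a dummy. Moving the dummies to the end, in list order, thus increases neither error. For rankings of this form, (1) and (2) give
$$err_w=w_0+\tau S+O(n^2\tau^3),\qquad err_t=t_0+(1-\eta)V,$$
where $w_0$ and $t_0$ are the errors of the list itself.

Each diagonal entry of $W$ contributes $1/2$ to $w_0$, and the off-diagonal pairs containing a dummy contribute $o(1)$ in total. So $w_0=M/2+O(n^2)$. By (1), $t_0=\eta M^2/4+O(nM)$. Multiplying,
$$err_w\times err_t=w_0t_0+\frac{(1-\eta)M}{2}\,(V+S)+O(n^4).$$
A minimizer of the product therefore minimizes $C_{\rm lin}=V+S$ within additive error $O(1/n)$. This is NP-hard by Corollary 2. □
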